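\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Comment}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sd}{\mathbb S^{d-1}}
\newcommand{\cx}{\mathcal X}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Spin}{\mathrm{Spin}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Lower Bounds on the Norm of\\ Compositional Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Frostig, Gupta and Singer showed that the best norm of a random
feature scheme (RFS) for the inner product on $\Sd$ is $\sqrt{d/2}$. For a
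product of $t$ such kernels their scheme has norm $(d/2)^{t/2}$. We determine
how far this can be lowered by schemes that combine their inputs along a tree
of bilinear maps, whose width is arbitrary but does not grow with $t$. The
best bound valid for all $t$ is exactly $\sigma_d$, the least ratio between the
sup norm and the $L^2$ norm of a linear function on $\Spin(d)$. We prove that
$\sigma_d\ge d^{2/3}/12$. Thus, in every such scheme, composition raises the
norm by a power of the dimension. We also compute $\sigma_d$ for $d\le8$. For
general $C$-bounded base schemes we show that the norm $C^t$ is optimal, with
no assumption on the width.
\end{abstract}

\section{Introduction}

Random features~\cite{RR} replace a kernel by the inner product of explicit
random embeddings. Daniely, Frostig, Gupta and Singer~\cite{DFGS} constructed
such features for compositional kernels, which are built from base kernels by
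products and averages. Their guarantees depend on the {\em norm} $C$ of the
scheme, the largest modulus of a feature. They use a number of features
proportional to $C^4$ for kernel approximation, and to $C^2$ for learning. For
the inner product on $\Sd$ they proved that the optimal norm is $\sqrt{d/2}$.
Since their compositional features are products of base features, the kernel
\[
k_{d,t}(x,x')=\prod_{i=1}^t\inner{x_i,x_i'}\,,\qquad x,x'\in(\Sd)^t,
\]
receives norm $(d/2)^{t/2}$.

This loss is sometimes avoidable. When $d=4$ or $d=8$, one can multiply the
randomly rotated inputs as quaternions or octonions, and then take one base
feature of the product. The norm remains $\sqrt{d/2}$ for all $t$. It is
natural to ask whether richer multiplication rules give norm $O(\sqrt d)$ in
every dimension.

In this paper we show that they do not. We allow a feature to be computed by
any tree of bilinear maps on $\R^r$, with an arbitrary joint distribution of
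the tree and the maps. The {\em width} $r$ may be any function of $d$, but it
is fixed as $t$ grows. The scheme of~\cite{DFGS} has width two. We prove that
the limit of the optimal norm is at least $d^{2/3}/12$ for every $r$. Moreover,
once $r\ge2^{d-1}$ the limit equals a constant $\sigma_d$ of the group
$\Spin(d)$, and a norm of $\sigma_d$ suffices for all compositional kernels
over $\Sd$.

The closest earlier work concerns the ratio between the spectral and Frobenius
norms of a real $d\times\cdots\times d$ tensor of order $t$. The bound
$\sqrt{d/2}$ corresponds to the elementary lower bound $d^{-(t-1)/2}$ on this
ratio. Li, Nakatsukasa, Soma and Uschmajew~\cite{LNSU} showed that for $t\ge3$
it is attained exactly when $d\in\{1,2,4,8\}$, by products like those above.
Random tensors come within a factor $10\sqrt{t\ln t}$ of it~\cite{KT}. For sign
tensors of order three and large $d$, Pellegrino and Raposo~\cite{PR} improved
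the lower bound by a factor $1+c/\log^4d$. Our result improves it by a factor
$\Omega(d^{1/6})$ for tensors of bounded width and large order. We know of no
earlier improvement for such tensors by a factor that grows with $d$. A separate
line of work studies the variance and concentration of features for polynomial
kernels~\cite{KK,Ahle,WKF}, and sketches arranged in a tree appear
in~\cite{Ahle}.

After fixing notation, we define the width in Sec.~\ref{sec:width} and restate
the problem in terms of tensors. Sec.~\ref{sec:spin} proves the lower bound on
$\sigma_d$. A Gaussian average shows that the cubic part of a bounded linear
function on $\Spin(d)$ is dominated by a special positive operator, and a trace
inequality shows that such an operator has few large eigenvalues. In
Sec.~\ref{sec:comp} we use Ramsey's theorem to find the multiplication of
$\Spin(d)$ inside any scheme of bounded width and subexponential norm. The same
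argument shows that such a scheme has width $\Omega(2^{d/2})$. We end with
consequences for computation skeletons, and with base spaces on which the
scheme of~\cite{DFGS} is asymptotically optimal.

\section{Background and notation}

An RFS for a kernel $k$ on $\cx$ is a random function
$\psi_\omega:\cx\to\C$ such that
$k(x,x')=\E_\omega\psi_\omega(x)\overline{\psi_\omega(x')}$. Its norm is
$\sup_{\omega,x}|\psi_\omega(x)|$, and it is $C$-bounded if the norm is at most
$C$. Throughout, $d\ge2$, and linearity and dimension are over the reals.
A {\em $t$-tensor} is a multilinear map $T:(\R^d)^t\to\C$. We write
$\|T\|_\infty$ and $\|T\|_2$ for its norms as a function on $(\Sd)^t$ with the
uniform probability measure. Its Frobenius norm is $\|T\|_F=d^{t/2}\|T\|_2$.

The Clifford algebra $\Cl$ is generated by $\R^d$ subject to $x^2=\|x\|^2$.
The ordered products $e_A=\prod_{i\in A}e_i$, $A\subseteq[d]$, form a basis,
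which we declare orthonormal. We identify $\Cl$, as a vector space, with the
exterior algebra $\bigoplus_j\Lambda^j$. The product of pairwise orthogonal
vectors then equals their wedge product. The elements $e_A$ with $|A|$ even
span a subalgebra $\Cl^0$ of dimension $2^{d-1}$, and
\begin{equation}\label{eq:wedge}
x\wedge a=\tfrac12(xa+ax)\qquad\mbox{for } x\in\R^d,\ a\in\Cl^0\,.
\end{equation}
The group $\Spin(d)$ consists of the products of an even number of unit
vectors. It spans $\Cl^0$. We abbreviate $\tilde x=e_1x$. The following facts
are classical, see~\cite[Ch.~I]{LM}.

\begin{theorem}\label{thm:cliff}
\begin{enumerate}
\item $\Spin(d)$ is a compact group of unit vectors of $\Cl^0$. Its elements
are the products $\tilde x_1\cdots\tilde x_d$ with $x_i\in\Sd$.
\item The map $u\mapsto\tilde u$ identifies $\Cl^0$ with the tensor algebra of
$e_1^\perp$ modulo the ideal generated by the elements $u^2+1$, $\|u\|=1$.
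\item The least dimension $r_d$ of a nonzero left or right $\Cl^0$-module is
given by $(r_2,\ldots,r_9)=(2,4,4,8,8,8,8,16)$ and $r_{d+8}=16r_d$.
\item For $m=1,2$ and $d=2m+1$, the algebra $\Cl^0$ is that of the $m\times m$
quaternionic matrices, and $\Spin(d)$ is its unitary group.
\end{enumerate}
\end{theorem}
\noindent
The product formula in the first item is the Cartan--Dieudonn\'e theorem,
combined with $\tilde e_1=1$ and $xy=\tilde z\tilde y$ for the unit vector
$z=e_1xe_1$. The third item is the Hurwitz--Radon theorem. Note that
$d\le r_d\le 2^{d-1}$ and $r_d=\Theta(2^{d/2})$.

\section{Random feature schemes of bounded width}\label{sec:width}

Let $\psi:\cx_1\times\cdots\times\cx_n\to\C$. The {\em rank} of $\psi$ at
$L\subseteq[n]$ is the dimension of the span of the functions
$\psi(x_L,\cdot)$ obtained by fixing the inputs in $L$. We say that $\psi$ has
{\em width} at most $r$ if there is a rooted binary tree with leaves $[n]$ such
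that $\psi$ has rank at most $r$ at the leaf set of every node. This is the
rank in the hierarchical tensor format of~\cite{HK}. An RFS has width at most
$r$ if each of its features does. Different features may use different trees.

\begin{example}
Map each input to $\R^r$ by an arbitrary function, apply a bilinear map
$\R^r\times\R^r\to\R^r$ at each internal node, and map the value at the root
linearly to $\C$. The result is linear in the value at each node, so its width
is at most $r$. This covers products in any algebra of dimension $r$,
associative or not. Algorithm~1 of~\cite{DFGS} multiplies complex numbers, and
has width at most two.
\end{example}

The width does not increase when we fix inputs, rotate inputs, or multiply by
a scalar. It also does not increase under pointwise limits, since there are
finitely many trees and rank is lower semicontinuous. We will also use that a
binary tree with at least $s$ leaves has a node whose leaf set satisfies
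\begin{equation}\label{eq:node}
s\le|L|<2s\,.
\end{equation}
To find it, descend to the larger child as long as there are at least $2s$
leaves below.

The next lemma repeats the argument of~\cite[Lemma~8]{DFGS}.

\begin{lemma}\label{lem:span}
Let $\cx$ be a finite product of compact metric spaces, and let
$k(x,x')=\inner{\phi(x),\phi(x')}$ for a continuous $\phi:\cx\to\R^N$. Any RFS
for $k$ can be replaced by one whose features are linear functions of
$\phi(x)$, with no increase in the norm, the width, or the number of inputs on
which a feature depends.
\end{lemma}
\begin{proof}
Choose points $x^j$ such that the vectors $\phi(x^j)$ are a basis of the span
of $\phi(\cx)$. Write $\phi(x)=\sum_jc_j(x)\phi(x^j)$ and put
$\psi'_\omega(x)=\sum_jc_j(x)\psi_\omega(x^j)$. For every $x$,
\[
\E_\omega|\psi_\omega(x)-\psi'_\omega(x)|^2
=\Big\|\phi(x)-\sum_jc_j(x)\phi(x^j)\Big\|^2=0\,.
\]
Hence $\psi'$ is an RFS for $k$. After discarding a null set of $\omega$, it
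agrees with $\psi$ on a product of countable dense sets. As $\psi'_\omega$ is
continuous, the three quantities are determined by its values there.
\end{proof}

We denote by $\nu_r(d,t)$ the least norm of an RFS of width at most $r$ for
$k_{d,t}$.

\begin{lemma}\label{lem:ratio}
$\nu_r(d,t)$ is the minimum of $\|T\|_\infty/\|T\|_2$ over nonzero $t$-tensors
of width at most $r$. It is nondecreasing in $t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:span} we may assume that the features are $t$-tensors. Since
$\E\|\psi_\omega\|_2^2=1$, one of them has $\|\psi_\omega\|_2\ge1$. Conversely,
let $\|T\|_2=1$ and let $O_1,\ldots,O_t$ be independent uniform orthogonal
matrices. From $\E(Ox)_a(Ox')_b=\delta_{ab}\inner{x,x'}/d$ we get that
$T(O_1x_1,\ldots,O_tx_t)$ is an RFS for $k_{d,t}$. Finally, one input of a
tensor can always be fixed at a unit vector without decreasing $\|T\|_2$.
\end{proof}

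\section{Linear features on the spin group}\label{sec:spin}

For a linear map $f:\Cl^0\to\C$, let $\|f\|_\infty$ and $\|f\|_2$ be its norms
on $\Spin(d)$ with the Haar probability measure. Define
\[
\sigma_d=\min_{f\ne0}\frac{\|f\|_\infty}{\|f\|_2}\,.
\]
Restricting $f$ to the cosets of a smaller spin group shows that $\sigma_d$ is
nondecreasing in $d$.

\begin{example}[Dimensions up to eight]\label{ex:small}
For $d=2,4,8$, take a module of dimension $r_d=d$ with an invariant inner
product, and a unit vector $v$ in it. The linear map $x\mapsto\tilde xv$ is an
isometry, so $\Spin(d)$ is transitive on the unit sphere of the module. Hence
$f(g)=(gv)_1+i(gv)_2$ shows that $\sigma_d\le\sqrt{d/2}$.

For $d=2m+1\in\{3,5\}$, a real linear function has the form
$\mathrm{Re}\tr(M^*g)$ for an $m\times m$ quaternionic matrix $M$. Its maximum
is the sum of the singular values of $M$, which is at least $\|M\|_F$. Its mean
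square is $\|M\|_F^2/(4m)$. Applying this to the real and imaginary parts of
$f$ gives $\sigma_d^2\ge2m$. By monotonicity,
\[
\sigma_2=1\,,\qquad\sigma_3=\sigma_4=\sqrt2\,,\qquad
\sigma_5=\sigma_6=\sigma_7=\sigma_8=2\,.
\]
\end{example}

In these dimensions $\sigma_d$ stays close to $\sqrt{d/2}$. For large $d$ it
does not.

\begin{theorem}\label{thm:spin}
$d^{2/3}/12\le\sigma_d\le O\big(d\sqrt{\log d}\big)$.
\end{theorem}

\noindent
The upper bound is a routine net argument. The lower bound rests on two
lemmas. For $\varphi\in\Lambda^4$, let $M_\varphi$ be the symmetric operator on
$\Lambda^2$ given by
\[
\inner{M_\varphi X,Y}=\inner{\varphi,X\wedge Y}\,.
\]
Making an operator positive by adding some $M_\varphi$ is known in Riemannian
geometry as Thorpe's trick~\cite{Thorpe}.

\begin{lemma}\label{lem:dom}
Let $\ell$ be a real linear function on the odd part of $\Cl$, with
$|\ell|\le1$ on all products of an odd number of unit vectors. Define
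$B:\Lambda^2\to\R^d$ by $\inner{BY,x}=\ell(x\wedge Y)$. Then there is
$\varphi\in\Lambda^4$ such that $B^\top B\preceq6(I+M_\varphi)$.
\end{lemma}
\begin{proof}
For $Y\in\Lambda^2$ let $\exp_\wedge Y=\sum_jY^{\wedge j}/j!$. We can write
$Y=\sum_j\theta_j\,u_j\wedge v_j$ with $u_1,v_1,u_2,v_2,\ldots$ orthonormal.
Then
\[
\exp_\wedge Y=\prod_j(1+\theta_ju_jv_j)=\prod_ju_j(u_j+\theta_jv_j)\,.
\]
This is an element of $\Spin(d)$ multiplied by
$\prod_j(1+\theta_j^2)^{1/2}\le\exp(\|Y\|^2/2)$. Define $F(Y)\in\R^d$ by
$\inner{F(Y),x}=\ell(x\wedge\exp_\wedge Y)$. From~\eqref{eq:wedge} we obtain
\begin{equation}\label{eq:growth}
\|F(Y)\|^2\le\exp(\|Y\|^2)\,.
\end{equation}

Suppose that the lemma fails. The affine space
$\{6I-B^\top B+M_\varphi:\varphi\in\Lambda^4\}$ then misses the open cone of
positive definite operators. Separating the two sets gives a nonzero
$\Sigma\succeq0$ such that
\begin{equation}\label{eq:sep}
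\tr(\Sigma M_\varphi)=0\ \mbox{ for all }\varphi\,,\qquad
\tr(\Sigma B^\top B)\ge6\tr\Sigma\,.
\end{equation}
Normalize $\tr\Sigma=1/3$ and write $\Sigma=\sum_\alpha Z_\alpha Z_\alpha^\top$
with $Z_\alpha\in\Lambda^2$. The first condition in~\eqref{eq:sep} says that
$\sum_\alpha Z_\alpha\wedge Z_\alpha=0$.

Let $Y=\sum_\alpha\gamma_\alpha Z_\alpha$ for independent standard Gaussians
$\gamma_\alpha$. The $Z_\alpha$ are nilpotent and commute under the wedge
product. Therefore,
\[
\E\exp_\wedge Y=\exp_\wedge\Big(\tfrac12\sum_\alpha Z_\alpha\wedge Z_\alpha\Big)=1\,.
\]
Gaussian integration by parts now gives
$\E[\gamma_\alpha\exp_\wedge Y]=Z_\alpha\wedge\E\exp_\wedge Y=Z_\alpha$, and
hence $\E[\gamma_\alpha F(Y)]=BZ_\alpha$. By Bessel's inequality
and~\eqref{eq:growth},
\[
\tr(\Sigma B^\top B)=\sum_\alpha\|BZ_\alpha\|^2\le\E\|F(Y)\|^2
\le\det(I-2\Sigma)^{-1/2}\le(1-2\tr\Sigma)^{-1/2}=\sqrt3\,.
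\]
Since $6\tr\Sigma=2$, this contradicts~\eqref{eq:sep}.
\end{proof}

The operator $I+M_\varphi$ has trace $\binom d2$, while $B^\top B$ has rank at
most $d$. We next show that $d$ eigenvalues can carry only a small part of the
trace. The proof is a matrix analogue of a familiar argument for graphs, where
the sum of the cubes of the eigenvalues is nonnegative because it counts
triangles.

\begin{lemma}\label{lem:cube}
If $G=I+M_\varphi\succeq0$, then $\tr G^3\le2d^3$.
\end{lemma}
\begin{proof}
Identify $X\in\Lambda^2$ with the skew matrix
$X_{ij}=\inner{X,e_i\wedge e_j}$, and let
$\varphi_{ijkl}=\inner{\varphi,e_i\wedge e_j\wedge e_k\wedge e_l}$. Then
$(M_\varphi X)_{ij}=\frac12\sum_{k,l}\varphi_{ijkl}X_{kl}$. As $G\succeq0$,
there are $A^\alpha\in\Lambda^2$ with
$G=\sum_\alpha\inner{A^\alpha,\cdot}A^\alpha$, that is,
\[
\sum_\alpha A^\alpha_{ij}A^\alpha_{kl}
=\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}+\varphi_{ijkl}\,.
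\]
Consider the operator $\Phi(X)=\sum_\alpha A^\alpha X(A^\alpha)^\top$ on all
real $d\times d$ matrices. Using $\varphi_{ijkl}=-\varphi_{ikjl}$ we get
\[
\Phi(X)_{ik}=\delta_{ik}\tr X-X_{ki}-\sum_{j,l}\varphi_{ikjl}X_{jl}\,.
\]
Thus $\Phi$ multiplies the identity matrix by $d-1$, acts as $-1$ on traceless
symmetric matrices, and acts as $I-2M_\varphi=3I-2G$ on skew matrices.

On the other hand, the operator $X\mapsto PXP^\top$ has trace $(\tr P)^2$, so
\[
\tr\Phi^3=\sum_{\alpha,\beta,\gamma}
\big(\tr A^\alpha A^\beta A^\gamma\big)^2\ge0\,.
\]
It follows that the eigenvalues $\lambda_i\ge0$ of $G$ satisfy
$\sum_i(2\lambda_i-3)^3\le(d-1)^3$. Since
$(2\lambda-3)^3=2\lambda^3-27+6\lambda(\lambda-3)^2$, we conclude that
$2\tr G^3\le(d-1)^3+27\binom d2\le4d^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spin}]
The case $d=2$ is in Example~\ref{ex:small}, so let $d\ge3$. Take $\ell$, $B$
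and $\varphi$ as in Lemma~\ref{lem:dom}, and let
$\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $I+M_\varphi$. As
$B^\top B$ has at most $d$ nonzero eigenvalues, H\"older's inequality and
Lemma~\ref{lem:cube} give
\begin{equation}\label{eq:level3}
\sum_{|A|=3}\ell(e_A)^2=\frac13\tr B^\top B\le2\sum_{i=1}^d\lambda_i
\le2d^{2/3}(2d^3)^{1/3}=2^{4/3}d^{5/3}\,.
\end{equation}
Now let $f:\Cl^0\to\C$ be linear with $\|f\|_\infty=1$. For each
$g\in\Spin(d)$, the bound~\eqref{eq:level3} applies to the real and imaginary
parts of $a\mapsto f(ge_1a)$. If $g$ is Haar distributed, then so is $ge_1e_A$
for every $|A|=3$. Averaging over $g$ yields
\[
\binom d3\|f\|_2^2\le2^{7/3}d^{5/3}\,.
\]
The lower bound follows from $\binom d3\ge d^3/27$ and $27\cdot2^{7/3}<144$.

For the upper bound let $f=\inner{\gamma,\cdot}$, where $\gamma$ is a standard
Gaussian in $\Cl^0$. Each $f(g)$ is a standard Gaussian, so $\E\|f\|_2^2=1$.
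Take a $\frac1{2d}$-net of $\Sd$ with at most $(1+4d)^d$ points. By
Theorem~\ref{thm:cliff} and multilinearity, $\|f\|_\infty$ is at most twice the
maximum of $|f(\tilde x_1\cdots\tilde x_d)|$ over points $x_i$ of the net. This
maximum has at most $(1+4d)^{d^2}$ terms, and so
$\E\|f\|_\infty^2=O(d^2\log d)$.
\end{proof}

\section{Compositional random feature schemes}\label{sec:comp}

We now show that $\sigma_d$ governs every scheme of bounded width.

\begin{theorem}\label{thm:main}
Let $d,r\ge2$.
\begin{enumerate}
\item $\lim_{t\to\infty}\nu_r(d,t)\ge\sigma_d\ge d^{2/3}/12$. The limit equals
$\sigma_d$ whenever $r\ge2^{d-1}$.
\item The limit is finite if $r\ge r_d$. If $r<r_d$, there is $c=c(d)>1$ such
that $\nu_r(d,t)\ge c^t$ for all large $t$.
\end{enumerate}
\end{theorem}

\noindent
Two lemmas precede the proof. Put $V=\lim_t\nu_r(d,t)\in[1,\infty]$ and
$m=r^2+1$. A {\em unit map of order $s$} is a multilinear map
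$F=(F^1,\ldots,F^m):(\R^d)^s\to\C^m$ such that each $F^j$ has width at most
$r$,
\[
\sum_{j=1}^m\|F^j\|_\infty^2\le V^2\,,\qquad\mbox{and}\qquad
\|F(x)\|=1\ \mbox{ for all }x\in(\Sd)^s\,.
\]
The unit maps of a given order form a compact set. Fixing an input of a unit
map at a unit vector gives a unit map. It is essential that $m$ does not depend
on $s$.

\begin{lemma}\label{lem:unit}
If $\liminf_t\nu_r(d,t)^{1/t}=1$, then there are unit maps of every order.
\end{lemma}
\begin{proof}
Fix $s\ge1$ and $\epsilon\in(0,1)$. Choose $t\ge2s$ with
$\nu_r(d,t)^2\le(1+\epsilon)^{\lfloor t/(2s)\rfloor}$, and let $T$ attain the
minimum in Lemma~\ref{lem:ratio}. We repeat the following step. Take a node $L$
of the tree of $T$ that satisfies~\eqref{eq:node}, and let
\[
N(x_L)=\|T(x_L,\cdot)\|_2^2\,.
\]
The mean of $N$ is $\|T\|_2^2$. If $N(x_L)>(1+\epsilon)\|T\|_2^2$ for some unit
vectors $x_L$, replace $T$ by $T(x_L,\cdot)$. Otherwise stop.

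A replacement removes fewer than $2s$ inputs, and divides
$\|T\|_\infty^2/\|T\|_2^2$ by more than $1+\epsilon$. This ratio is never below
one. Hence we stop after fewer than $\lfloor t/(2s)\rfloor$ replacements, while
at least $2s$ inputs remain. Rescale the final tensor so that $\|T\|_2=1$. Then
$\|T\|_\infty\le V$ and $N\le1+\epsilon$.

Since $T$ has rank at most $r$ at $L$, we can write
$T(x_L,y)=\sum_{a=1}^r\alpha_a(x_L)\beta_a(y)$ with real $\alpha_a$. The
functions $|T(\cdot,y)|^2$ therefore form a compact subset of the span of the
$r^2$ functions $\alpha_a\alpha_b$, and $N$ is their average. By
Carath\'eodory's theorem, $N$ is a convex combination
$\sum_{j=1}^mp_j|T(\cdot,y_j)|^2$.

Put $F^j=\sqrt{p_j}\,T(\cdot,y_j)$, and fix $|L|-s$ of the inputs so that the
mean of $\|F\|^2=N$ does not decrease. The resulting map has order $s$, its
coordinates have width at most $r$, and
\[
\sum_j\|F^j\|_\infty^2\le V^2\,,\qquad
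\max_x\|F(x)\|^2\le1+\epsilon\,,\qquad\E_x\|F(x)\|^2\ge1\,.
\]
Any limit point of these maps as $\epsilon\to0$ is a unit map.
\end{proof}

The limit taken in the next proof is modeled on the use of Ramsey's theorem by
Brunel and Sucheston~\cite{BS}.

\begin{lemma}\label{lem:ramsey}
If there are unit maps of every order, then there is a linear map
$f:\Cl^0\to\C^m$ such that
$(x_1,\ldots,x_k)\mapsto f(\tilde x_1\cdots\tilde x_k)$ is a unit map for
every $k$.
\end{lemma}
\begin{proof}
For a unit map $F$ of order $s$ and $I\subseteq[s]$, let $F_I$ be obtained by
setting the inputs outside $I$ to $e_1$, keeping the others in their order.
Given $n$, partition the unit maps of each order $k\le n$ into finitely many
cells of diameter at most $1/n$. Color each $I$ with $|I|\le n$ by the cell of
$F_I$. If $s$ is large enough, Ramsey's theorem gives a set $J$ of size $n$
whose subsets of equal size have equal colors.

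Let $H^{(n)}_k=F_I$, where $I$ consists of the first $k$ elements of $J$.
Setting any one input of $H_k^{(n)}$ to $e_1$ gives a map within $1/n$ of
$H_{k-1}^{(n)}$. Along a diagonal subsequence, $H_k^{(n)}$ converges to a unit
map $H_k$ for each $k\ge0$, where $H_0$ is a unit vector. Setting any input of
$H_k$ to $e_1$ gives exactly $H_{k-1}$.

Let $\mathcal A$ be the tensor algebra of $e_1^\perp$. Define a linear map
$H:\mathcal A\to\C^m$ by $H(u_1\cdots u_k)=H_k(u_1,\ldots,u_k)$. For
$x=\alpha e_1+u$ with $u\perp e_1$, put $\hat x=\alpha+u\in\mathcal A$.
Expanding by multilinearity and deleting the inputs equal to $e_1$, we find
\[
H_k(x_1,\ldots,x_k)=H(\hat x_1\cdots\hat x_k)\,.
\]
Call $\hat x_1\cdots\hat x_k$ a word if all $x_i\in\Sd$. The words span
$\mathcal A$, and $H$ maps each word to a unit vector.

Let $a,b$ be words and let $u\perp e_1$ be a unit vector. Then
$z_i=H(au^ib)$, for $i=0,1,2$, are unit vectors. So are the two vectors
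\[
H\Big(a\Big(\frac{1\pm u}{\sqrt2}\Big)^2b\Big)=\frac{z_0+z_2}2\pm z_1\,.
\]
The parallelogram law forces $z_0+z_2=0$, that is, $H(a(u^2+1)b)=0$. By
Theorem~\ref{thm:cliff}, $H$ factors through a linear map $f$ on $\Cl^0$. The
image of $\hat x$ in $\Cl^0$ is $\alpha+e_1u=\tilde x$, so
$f(\tilde x_1\cdots\tilde x_k)=H_k(x_1,\ldots,x_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We begin with the lower bounds. If $\liminf_t\nu_r(d,t)^{1/t}>1$, then the
growth is exponential and $V=\infty$. It therefore suffices to assume that the
$\liminf$ is one, and to prove that $V\ge\sigma_d$ and $r\ge r_d$. Let
$f=(f_1,\ldots,f_m)$ be given by Lemmas~\ref{lem:unit} and~\ref{lem:ramsey}.
Taking $k=d$ shows that $\sum_j|f_j|^2=1$ on $\Spin(d)$ and that
$\sum_j\|f_j\|_\infty^2\le V^2$. Hence,
\[
\sigma_d^2=\sigma_d^2\sum_j\|f_j\|_2^2\le\sum_j\|f_j\|_\infty^2\le V^2\,.
\]

Next choose $f_j\ne0$ and consider the tensor
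$f_j(\tilde x_1\cdots\tilde x_{6d})$. By~\eqref{eq:node}, it has rank at most
$r$ at a set $L$ such that $L$ and its complement both have at least $2d$
elements. Take the shortest prefix of $[6d]$ that contains $d$ elements of one
of these two sets. At least $d$ elements of the other set come after it. Keep
these $2d$ inputs and set the rest to $e_1$. As products of $d$ factors
$\tilde x$ span $\Cl^0$, one of the spaces
\[
\{b\mapsto f_j(ab):a\in\Cl^0\}\,,\qquad\{a\mapsto f_j(ab):b\in\Cl^0\}
\]
has dimension at most $r$. They are nonzero quotients of $\Cl^0$ by a right
ideal and a left ideal, respectively. Thus $r\ge r_d$.

For the upper bounds, let $h:\Cl^0\to\C$ be linear and nonzero, and let $w$ be
the dimension of $\{b\mapsto h(ab):a\in\Cl^0\}$. For $g\in\Spin(d)$ put
\begin{equation}\label{eq:scheme}
T_g(x_1,\ldots,x_t)=h(g\,\tilde x_1\cdots\tilde x_t)\,.
\end{equation}
The tree whose nodes are the singletons and the prefixes of $[t]$ shows that
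$T_g$ has width at most $\max(d,w)$. Also $\|T_g\|_\infty\le\|h\|_\infty$ and
$\E_g\|T_g\|_2^2=\|h\|_2^2$. By Lemma~\ref{lem:ratio},
$V\le\|h\|_\infty/\|h\|_2$ whenever $r\ge\max(d,w)$. Every $h$ has
$w\le2^{d-1}$, which gives $V\le\sigma_d$ for $r\ge2^{d-1}$. A nonzero matrix
coefficient of a module of dimension $r_d$ has $w\le r_d$, which gives
$V<\infty$ for $r\ge r_d$.
\end{proof}

\begin{remark}[Limits of the result]
The proof lets $t$ grow with $r$ fixed, and it gives no explicit bound on the
$t$ that is needed. We do not know whether the first part of
Theorem~\ref{thm:main} holds when the width may grow freely with $t$. Also,
Theorem~\ref{thm:spin} only places the growth exponent of $\sigma_d$ between
$2/3$ and $1$.
\end{remark}

\paragraph{Computation skeletons.}
A skeleton~\cite{DFGS} defines a kernel by repeatedly averaging kernels and
applying power series whose coefficients are nonnegative and sum to one. When
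the base kernels are inner products, the result is a mixture of monomials
$\prod_i\inner{x_i,x_i'}^{t_i}$. Sample a monomial, and use the randomly rotated
scheme~\eqref{eq:scheme} with the input $x_i$ repeated $t_i$ times in a row.
This gives a $\sigma_d$-bounded RFS of width at most $2^{d-1}$, which reads as
few inputs as the scheme of~\cite{DFGS}. Under these two constraints the
constant is optimal already for skeletons with one internal node.

\begin{corollary}
Fix $d$, $r$ and $C$. Suppose that for all $n$ and $t$ the kernel
$k(x,x')=\big(\frac1n\sum_{i=1}^n\inner{x_i,x_i'}\big)^t$ on $(\Sd)^n$ has a
$C$-bounded RFS of width at most $r$ whose features, like those of~\cite{DFGS},
each depend on at most $t$ inputs. Then $C\ge\sigma_d$.
\end{corollary}
\begin{proof}
Fix $t\ge2$ and let $n\ge t$. By Lemma~\ref{lem:span} we may assume that the
features are polynomials of degree at most $t$. Let $\Pi$ be the orthogonal
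projection in $L^2((\Sd)^n)$ onto the complex span of the orthonormal functions
$\chi=d^{t/2}\prod_{i\in S}x_{i,a_i}$, where $|S|=t$ and $a_i\in[d]$. The only
term in the expansion of $k$ that is odd in each $x_i$, $i\in S$, is
$t!\,n^{-t}\prod_{i\in S}\inner{x_i,x_i'}$. Therefore,
\[
\E\|\Pi\psi_\omega\|_2^2=\sum_\chi\E_{x,x'}\chi(x)k(x,x')\chi(x')
=\binom nt\frac{t!}{n^t}=:1-\eta\,.
\]
As $\E\|\psi_\omega\|_2^2=1$, the mean of
$\|\psi_\omega\|_2^2-\eta^{-1/2}\|\psi_\omega-\Pi\psi_\omega\|_2^2$ is
$1-\sqrt\eta$. So some feature $\psi$ satisfies $\|\psi\|_2^2\ge1-\sqrt\eta$
and $\|\psi-\Pi\psi\|_2^2\le C^2\sqrt\eta$.

View $\psi$ as a function of $t$ inputs. Then $\Pi\psi$ is a $t$-tensor in
these inputs. Let $n\to\infty$, so that $\eta\to0$. The chosen features are
bounded and lie in a fixed finite dimensional space. Any limit point is a
$t$-tensor of width at most $r$ with $\|T\|_\infty\le C$ and $\|T\|_2\ge1$.
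Thus $C\ge\nu_r(d,t)$ for every $t\ge2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\paragraph{Base spaces of high dimension.}
The bound $\sigma_d$ depends on the dimension of the base space. One could
hope for an improvement on~\cite{DFGS} that depends only on the norm $C$ of the
base schemes. We conclude by showing that there is none, at any width. For
$C>1$ let
\[
\cx_d=\big\{x\in\Sd:|x_j|\le C/\sqrt d\ \mbox{ for all }j\big\}\,.
\]
The inner product on $\cx_d$ has the $C$-bounded RFS $x\mapsto\sqrt d\,x_j$,
with $j$ uniform in $[d]$. Products of $t$ such features are $C^t$-bounded.

\begin{theorem}
Fix $C>1$ and $t$. As $d\to\infty$, the least norm of an RFS for $k_{d,t}$ on
$\cx_d^{\,t}$ tends to $C^t$.
\end{theorem}
\begin{proof}
Take an RFS of norm $W\le C^t$. By Lemma~\ref{lem:span} we may assume that its
features are $t$-tensors. Averaging $\E|\psi_\omega(x)|^2=1$ over
$x_i\in\{\pm1/\sqrt d\}^d$ shows that some feature $\psi$ has
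$\|\psi\|_F^2\ge d^t$. Let $U=\psi/\|\psi\|_F$ and
\[
Z=\{z\in[-C,C]^d:\|z\|^2\le d\}\,.
\]
No vertex of the cube lies in $Z$, so every extreme point of $Z$ lies in
$\sqrt d\,\cx_d$. Hence $|U|\le W$ on $Z^t$.

Consider the first input, and let $w_a=\|U(e_a,\cdot)\|_F$, so that
$\sum_aw_a^2=1$. Let $\xi$ consist of $t-1$ independent uniform sign vectors.
Choosing signs in the first input, separately for the real and imaginary parts,
gives $\sum_a|U(e_a,\xi)|\le2W$. Khintchine's inequality, applied once for each
sign vector, gives $\E|U(e_a,\xi)|\ge3^{-t/2}w_a$. Thus
$\sum_aw_a\le K:=2\cdot3^{t/2}C^t$.

Call the coordinate $a$ heavy if $w_a\ge C/\sqrt d$. There are at most $d/C^2$
heavy coordinates, and the others satisfy $\sum w_a^2\le KC/\sqrt d$. Define
heavy coordinates for the other inputs in the same way. Let $z_i$ have
independent uniform entries $\pm C$ on the heavy coordinates of input $i$, and
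zeros elsewhere. Then $z_i\in Z$, and so
\[
W^2\ge\E|U(z_1,\ldots,z_t)|^2\ge C^{2t}\Big(1-\frac{tKC}{\sqrt d}\Big)\,.\qedhere
\]
\end{proof}

\end{document}
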